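# Overshoot of Improved Laplacian Potential Functions over Directed Signed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The improved Laplacian potential of Du, Meng and Wu measures the total disagreement in a strongly connected signed network. It decreases along protocols that run on the undirected mirror graph, but it can increase when links are used only in their own direction. This paper bounds that increase for nearest neighbor protocols with nonnegative node gains. With $n$ agents, arbitrary weights and arbitrary time-varying gains, the potential never exceeds $2n-1$ times its initial value, or $n-1$ times under structural balance. For $n\ge3$ both constants are optimal within a factor of two, and linear growth in $n$ occurs even for the signed-averaging protocol. Suppose further that the rebalanced weights decompose into directed cycles of length at most $\ell$. Then the worst overshoot under constant gains, over networks of all sizes, has order exactly $\ell^2\log^2\ell$, and the overshoot under time-varying gains is at most $125\ell^2\log_2^2n$. The bounds for time-varying gains extend to continuous monotone nonlinearities applied at the nodes.

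## I. Introduction

The Laplacian potential of a network adds up the squared disagreements across its links. On undirected graphs, the consensus protocol is a gradient flow of this function, both for cooperative networks [1] and for signed networks [2]. A small potential at one instant therefore guarantees a small potential at all later times.

On digraphs, the links are first reweighted by a left null vector of the unsigned Laplacian. This was done for unsigned networks in [3]. For signed networks, Du, Meng and Wu [4] obtained in this way the improved Laplacian potential $\Phi_{\mathrm e}$ and the mirror signed graph. They gave two signed-averaging protocols and one fixed-time protocol. Two of the three descend $\Phi_{\mathrm e}$, but they run on the mirror graph and so need every link in both directions. The remaining protocol uses only the given links. In its analysis, $\Phi_{\mathrm e}$ appears as the dissipation rate of $x^Tx$, and nothing prevents that rate from growing. This raises the question of how far the total disagreement can rise before it vanishes.

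Existing tools give partial answers. Sums of convex functions of the states are Lyapunov functions [5], and comparison with them bounds the rise by a spectral condition number. Similar estimates are used for nonreversible diffusions in [6]. That number is unbounded over the weights, even with three agents. A decomposition into short cycles gives a sector condition [7], which has been used to compare Green kernels and capacities with those of the symmetrized chain [7], [8]. Combining it with the theory of sectorial forms [9] and quantitative semigroup estimates [10], [11] gives $O(\ell^2\log^2\ell)$ for cycles of length at most $\ell$. This argument needs constant gains, and on a general digraph it yields $O(n^2\log^2n)$. We know of no earlier determination of the true order in either $n$ or $\ell$.

In this paper, we determine both orders for strongly connected signed digraphs. The order in $n$ is linear, even for time-varying gains. A finer form of the bound, in terms of the number of distinct initial values, has an exactly optimal constant. For constant gains, the order in $\ell$ is $\ell^2\log^2\ell$. Here the new part is the lower bound, which shows that even the logarithm is attained by the averaging protocol of [4]. Finally, for time-varying gains on networks with short cycles, we reduce the dependence on $n$ from linear to $\log^2n$.

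Section II states the problem, and Section III prepares the graph-theoretic tools. Section IV contains the main results, which Section V applies to nonlinear protocols. Sections VI and VII give examples and conclusions. The lemmas are proved in the Appendix.

*Notations:* We write $\mathcal F_n=\{1,\dots,n\}$, $1_n$ for the all-ones vector, $\|\cdot\|_p$ for the usual $p$-norm, and $z^*$ for the conjugate transpose of $z$.

## II. Problem Statement

Throughout, $\mathcal G$ is a strongly connected signed digraph with $n\ge2$ nodes and weight matrix $A=[a_{ij}]$, where $a_{ii}=0$ and $a_{ij}a_{ji}\ge0$. Agent $i$ listens to agent $j$ when $a_{ij}\ne0$. Let $\Delta$ be the diagonal matrix of the in-degrees $\sum_j|a_{ij}|$. Put $L=\Delta-A$ and $\overline L=\Delta-[|a_{ij}|]$. The digraph is *structurally balanced* if there are signs $\sigma_i\in\{\pm1\}$ with $\sigma_i\sigma_ja_{ij}\ge0$ for all $i,j$.

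Let $w_i$ be the determinant of $\overline L$ with row and column $i$ removed, and let $W=\mathrm{diag}\{w_1,\dots,w_n\}$. Define
$$M=WL,\qquad \hat L=\tfrac12(M+M^T),\qquad c_{ij}=w_i|a_{ij}|,$$
$$s_{ij}=\mathrm{sgn}(a_{ij}),\qquad d_{ij}(x)=x_i-s_{ij}x_j .$$
Thus $(Mx)_i=\sum_jc_{ij}d_{ij}(x)$, and $\hat L$ is the Laplacian of the mirror signed graph. We use the following facts from [4]. All $w_i$ are positive, and they are equal if $\mathcal G$ is weight balanced. Moreover,
$$\sum_jc_{ij}=\sum_jc_{ji},\quad i\in\mathcal F_n,\tag{1}$$
$$\Phi_{\mathrm e}(x):=\sum_{i,j}c_{ij}d_{ij}(x)^2=2x^TMx.\tag{2}$$
We write $\|z\|_{\mathrm e}=(z^*\hat Lz)^{1/2}$, so that $\Phi_{\mathrm e}(x)=2\|x\|_{\mathrm e}^2$. By (2), this is a seminorm, and $\|z\|_{\mathrm e}=0$ implies $Mz=0$.

The agents obey
$$\dot x=-G(t)Mx,\qquad G(t)=\mathrm{diag}\{g_1(t),\dots,g_n(t)\},\qquad x(0)=x_0,\tag{3}$$
where the gains $g_i$ are nonnegative and locally integrable. The choice $G=I$ is the directed protocol of [4], which we call the *averaging protocol*. The choice $G=W^{-1}$ is the protocol of [2]. Time-varying gains also cover agents that pause or update asynchronously.

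*Definition 1 (Overshoot):* For a given digraph and given gains, the overshoot is the supremum of $\Phi_{\mathrm e}(x(t))/\Phi_{\mathrm e}(x_0)$ over $t\ge0$ and $\Phi_{\mathrm e}(x_0)>0$.

**Remark 1.** The overshoot equals one for all constant gains if and only if $M$ is symmetric. Indeed, $\dot\Phi_{\mathrm e}=-4\sum_ig_i(\hat Lx)_i(Mx)_i$. This is nonpositive for all states and gains only if the $i$th rows of $\hat L$ and $M$ are proportional for each $i$. These rows share a positive diagonal entry, so they must then be equal. The converse is clear.

## III. Graph-Theoretic Analysis of the Potential

### A. Nonincreasing Quantities and Layers

From now on, $P$ denotes the transition matrix of (3) from time $0$ to an arbitrary time $t\ge0$. The potential is dominated by a product of two nonincreasing quantities.

**Lemma 1.** For all $x\in\mathbb R^n$, we have $\|Px\|_\infty\le\|x\|_\infty$ and $\|MPx\|_1\le\|Mx\|_1$. Consequently,
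$$\|Px\|_{\mathrm e}^2\le\|x\|_\infty\|Mx\|_1.\tag{4}$$

*Proof:* See Appendix A.

The estimate (4) can be very weak, but it is efficient on vectors with entries in $\{0,\pm1\}$. A *layer* of $x$ is a vector with entries $\tau(x_i)$, where $\tau:\mathbb R\to\{0,\pm1\}$ is nondecreasing. We also require $\tau$ to be odd unless all $a_{ij}\ge0$.

**Lemma 2.** Let $z$ and $z'$ be layers of $x$.

1. $z^T\hat Lz'\ge0$.
2. $\|Mz\|_1\le2\|z\|_{\mathrm e}^2$. If $z$ has no zero entry, then $\|Mz\|_1\le\|z\|_{\mathrm e}^2$.

*Proof:* See Appendix A.

Let $0<\theta_1<\dots<\theta_m$ be the distinct nonzero values of $|x_i|$, and put $\theta_0=0$. As in the coarea formula,
$$x=\sum_{k=1}^m\delta_kz^k,\qquad \delta_k=\theta_k-\theta_{k-1},\tag{5}$$
where the layer $z^k$ has $z_i^k=\mathrm{sgn}(x_i)$ if $|x_i|\ge\theta_k$, and $z_i^k=0$ otherwise.

We will also need to control inner products in the mirror graph.

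**Lemma 3.** For all $y,z\in\mathbb R^n$, we have $|y^T\hat Lz|\le2n^2\|y\|_\infty\|Mz\|_1$.

*Proof:* See Appendix A.

### B. Cycle Length and Its Properties

By (1), the matrix $[c_{ij}]$ is a positive combination of the $0$–$1$ adjacency matrices of directed cycles of $\mathcal G$.

*Definition 2 (Cycle Length):* The cycle length of $\mathcal G$ is the least $\ell$ for which such a combination exists using only cycles with at most $\ell$ nodes.

This is the centering condition of [7]. The cycle length equals two exactly when $M$ is symmetric. It never exceeds the length of a longest directed cycle, and it may be much smaller. The next lemma is a signed and explicit form of [7, Lemma 2.12].

**Lemma 4.** If the cycle length is at most $\ell$, then $|y^*Mz|\le\ell\|y\|_{\mathrm e}\|z\|_{\mathrm e}$ for all $y,z\in\mathbb C^n$.

*Proof:* See Appendix B.

It follows that the two factors in (4) can be traded against each other, in the manner of real interpolation [12].

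**Lemma 5.** Let the cycle length be at most $\ell$. For all $x\in\mathbb R^n$ and $s>0$, there is $y\in\mathbb R^n$ with
$$\|x-y\|_\infty\le s,\qquad \|My\|_1\le\frac{\ell^2\|x\|_{\mathrm e}^2}{4s}.$$

*Proof:* See Appendix B.

## IV. Overshoot Bounds and Results

### A. Arbitrary Networks

If $\mathcal G$ is structurally balanced, let $\nu(x)+1$ be the number of distinct values among the $\sigma_ix_i$. Otherwise, let it be the number of distinct values among the $\pm x_i$.

**Theorem 1.** For arbitrary gains, every solution of (3) satisfies
$$\Phi_{\mathrm e}(x(t))\le\nu(x_0)\,\Phi_{\mathrm e}(x_0),\qquad t\ge0.\tag{6}$$
In particular, the overshoot is at most

1. $n-1$ if $\mathcal G$ is structurally balanced;
2. $2n-1$ if $\mathcal G$ is structurally unbalanced.

*Proof:* Write $x=x_0$. We begin with the unbalanced case and use (5). Lemmas 1 and 2 give
$$\|Pz^k\|_{\mathrm e}^2\le\kappa_k\|z^k\|_{\mathrm e}^2,$$
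where $\kappa_k=1$ if $z^k$ has no zero entry and $\kappa_k=2$ otherwise. Only $z^1$ can be free of zero entries, and it is so exactly when $x$ is. Hence $\sum_k\kappa_k$ is $2m-1$ if $x$ has no zero entry, and $2m$ otherwise. In both cases the sum equals $\nu(x)\le2n-1$.

By Lemma 2, $\sum_k\delta_k^2\|z^k\|_{\mathrm e}^2\le\|x\|_{\mathrm e}^2$. The triangle and Cauchy–Schwarz inequalities now give
$$\|Px\|_{\mathrm e}\le\sum_k\sqrt{\kappa_k}\,\delta_k\|z^k\|_{\mathrm e}\le\sqrt{\nu(x)}\,\|x\|_{\mathrm e}.$$

In the balanced case, the substitution $x_i\mapsto\sigma_ix_i$ reduces the problem to $a_{ij}\ge0$. Then $P1_n=1_n$ and $\hat L1_n=0$. Place one threshold in each of the $\nu(x)\le n-1$ gaps between consecutive values of $x$. Up to a multiple of $1_n$, the vector $x$ is a positive combination of the corresponding layers with entries $\pm1$. The same argument applies with every $\kappa_k=1$. ∎

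**Remark 2.** Example 1 shows that the constant in (6) cannot be lowered for any value $\nu\ge3$, in either case. For $n\ge3$, it also gives overshoots approaching $\lfloor n/2\rfloor$ and $n$ in cases 1) and 2), respectively. Example 2 gives linear growth for the averaging protocol. On the other hand, (6) shows that no initial state in $\{\pm1\}^n$ ever overshoots.

### B. Short Cycles and Constant Gains

Under constant gains, the cycle length controls the overshoot independently of the number of agents.

**Theorem 2.** There is an absolute constant $c>0$ such that the following hold for every integer $\ell\ge2$.

1. If the cycle length is at most $\ell$ and the gains are constant, then the overshoot is at most $\ell^2(8+\ln\ell)^2$.
2. There is a strongly connected digraph of cycle length at most $\ell$ on which the averaging protocol has overshoot at least $c\,\ell^2\ln^2\ell$. It can be chosen weight balanced, with positive weights.

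Part 1) is an instance of the contour estimates in [9]–[11], and we include its proof for completeness. Part 2) rests on two lemmas. The first builds a matrix with large overshoot from Fejér's polynomials [13]. The second turns such a matrix into a network by discretizing an Ornstein–Uhlenbeck process. The idea of transferring properties of a drift matrix to a Markov generator in this way appears in [14].

Call a real square matrix $B$ *$\kappa$-sectorial* if its symmetric part $H$ is positive definite and
$$|v^T(B-H)v'|\le\kappa\|v\|_H\|v'\|_H\quad\text{for all real }v,v',$$
where $\|v\|_H^2=v^THv$.

**Lemma 6.** For every sufficiently large integer $N$, there are a $5N$-sectorial matrix $B$ and a vector $v$ such that
$$\|e^{-NB}v\|_H^2>(N\ln N/320)^2\,\|v\|_H^2 .$$

**Lemma 7.** Let $\ell\ge3$, and let $B$ be $\cot(\pi/\ell)$-sectorial. Suppose that $\|e^{-tB}v\|_H^2>\rho\|v\|_H^2$ for some $t>0$ and some $v$. Then the averaging protocol has overshoot greater than $\rho$ on some strongly connected, weight balanced digraph with positive weights and cycle length at most $\ell$.

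These lemmas are proved in Appendices C and D.

*Proof of Theorem 2:* 1) By continuity, we may assume that all gains are positive. Let $\varepsilon=\arcsin\frac1{4\ell}$, and take $\lambda\ne0$ with $|\arg\lambda|\le\frac\pi2+\varepsilon$. Choose $|\psi|\le\varepsilon$ such that $\mathrm{Re}(e^{\mathrm i\psi}\lambda)\ge0$. By Lemma 4, every complex $z$ satisfies
$$\mathrm{Re}\big[e^{\mathrm i\psi}z^*(\lambda G^{-1}+M)z\big]\ge(\cos\varepsilon-\tfrac14)\|z\|_{\mathrm e}^2\ge\tfrac12\|z\|_{\mathrm e}^2.\tag{7}$$
If $(\lambda G^{-1}+M)z=0$, then (7) gives $Mz=0$ and hence $z=0$. We can therefore define
$$z(\lambda)=(\lambda G^{-1}+M)^{-1}Mx_0.$$
By (7) and Lemma 4, $\|z(\lambda)\|_{\mathrm e}\le2\ell\|x_0\|_{\mathrm e}$.

Since $(\lambda I+GM)^{-1}x_0=(x_0-z(\lambda))/\lambda$, Laplace inversion gives, for $t>0$,
$$x(t)=x_0-\frac1{2\pi\mathrm i}\int_\Gamma e^{\lambda t}z(\lambda)\frac{d\lambda}{\lambda}.$$
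Here $\Gamma$ consists of the two rays $|\arg\lambda|=\frac\pi2+\varepsilon$, $|\lambda|\ge1/t$, joined by the circular arc through $1/t$. We have
$$\int_\Gamma|e^{\lambda t}|\frac{|d\lambda|}{|\lambda|}\le2\pi e+2\int_1^\infty e^{-r/(4\ell)}\frac{dr}r\le2\pi e+2+2\ln(4\ell).$$
Consequently,
$$\|x(t)\|_{\mathrm e}\le\Big[1+2e\ell+\frac{2\ell}\pi\big(1+\ln(4\ell)\big)\Big]\|x_0\|_{\mathrm e}\le\ell(8+\ln\ell)\|x_0\|_{\mathrm e}.$$

2) For large $\ell$, apply Lemmas 6 and 7 with $N=\lfloor\frac15\cot(\pi/\ell)\rfloor$. The finitely many remaining values of $\ell$ are covered by decreasing $c$, since every overshoot is at least one. ∎

**Corollary 1.** Fix a strongly connected topology whose longest directed cycle has $k\ge3$ nodes. The supremum of the overshoot over all weights, signs and constant gains lies between $k$ and $k^2(8+\ln k)^2$.

*Proof:* The upper bound follows from Theorem 2. For the lower bound, place the unbalanced network of Example 1 on a longest cycle. Add $\varepsilon$ times a weight balanced weighting that is positive on every edge, giving opposite edges equal signs. Then let $\varepsilon\to0$. ∎

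### C. Short Cycles and Time-Varying Gains

The contour argument is unavailable when the gains vary. Short cycles nevertheless reduce the dependence on $n$ to a squared logarithm.

**Theorem 3.** If the cycle length is at most $\ell$, then for arbitrary gains the overshoot is at most $125\,\ell^2\log_2^2n$.

*Proof:* We first prove that, for every integer $m\ge1$,
$$\|x\|_\infty\|Mx\|_1\le2^m\|x\|_{\mathrm e}^2\quad\Longrightarrow\quad\|Px\|_{\mathrm e}^2\le\tfrac98m^2\ell^2\|x\|_{\mathrm e}^2.\tag{8}$$
Assume $x\ne0$. Put $E=\ell^2\|x\|_{\mathrm e}^2/4\ge\|x\|_{\mathrm e}^2$ and $s_k=2^{-k}\|x\|_\infty$. Let $y^0=0$ and $y^m=x$. For $0<k<m$, take $y^k$ from Lemma 5 with $s=s_k$. Then
$$\|x-y^k\|_\infty\le s_k,\qquad\|My^k\|_1\le E/s_k,\qquad0\le k\le m.$$
It follows that $\|y^{k+1}-y^k\|_\infty\le\frac32s_k$ and $\|M(y^{k+1}-y^k)\|_1\le3E/s_k$. By (4), $\|P(y^{k+1}-y^k)\|_{\mathrm e}^2\le\frac92E$. The triangle inequality proves (8).

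Now decompose an arbitrary $x$ by (5). Layers with $\|z^k\|_{\mathrm e}=0$ are fixed by $P$ and annihilated by $\hat L$, so we discard them. Put $\Lambda=n^3\ge8$. For $J\in\mathbb Z$, let $X_J$ be the sum of those $\delta_kz^k$ with
$$\Lambda^J\le\|z^k\|_{\mathrm e}<\Lambda^{J+1},$$
and let $e_J=\|X_J\|_{\mathrm e}$. Lemma 2 gives $\sum_Je_J^2\le\|x\|_{\mathrm e}^2$. It also gives $\sum\delta_k\|z^k\|_{\mathrm e}\le\sqrt n\,e_J$ within each group, and hence
$$\|X_J\|_\infty\le\sqrt n\,\Lambda^{-J}e_J,\qquad\|MX_J\|_1\le2\sqrt n\,\Lambda^{J+1}e_J.\tag{9}$$
Thus (8) applies to $X_J$ with $m=\lceil\log_2(2n^4)\rceil\le6\log_2n$, and yields
$$\|PX_J\|_{\mathrm e}^2\le\tfrac{81}2\ell^2(\log_2n)^2e_J^2.$$
For $J'=J+2+r$ with $r\ge0$, Lemmas 1 and 3 together with (9) give
$$|(PX_{J'})^T\hat LPX_J|\le2n^2\|X_{J'}\|_\infty\|MX_J\|_1\le4\Lambda^{-r}e_Je_{J'}.$$

Expand $\|\sum_JPX_J\|_{\mathrm e}^2$. The terms with $|J-J'|\le1$ contribute at most $3\sum_J\|PX_J\|_{\mathrm e}^2$. The others contribute at most $8(1-\Lambda^{-1})^{-1}\sum_Je_J^2\le10\sum_Je_J^2$. Therefore
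$$\|Px\|_{\mathrm e}^2\le\big(\tfrac{243}2\ell^2\log_2^2n+10\big)\|x\|_{\mathrm e}^2\le125\,\ell^2(\log_2n)^2\|x\|_{\mathrm e}^2 .\qquad∎$$

## V. An Application to Nonlinear Protocols

Consider the protocol
$$\dot x_i=-\varphi_i\big((Lx)_i\big),\qquad i\in\mathcal F_n,\tag{10}$$
where each $\varphi_i$ is continuous and nondecreasing, with $\varphi_i(0)=0$. This class includes input saturation. It also includes the finite-time and fixed-time laws of [4] when $\hat L$ is replaced by $WL$, so that no reverse links are needed.

**Corollary 2.** Let the cycle length be at most $\ell$. The system (10) has a unique forward solution from every initial state. For $t\ge s\ge0$,
$$\Phi_{\mathrm e}(x(t))\le\min\{2n-1,\ 125\,\ell^2\log_2^2n\}\,\Phi_{\mathrm e}(x(s)).$$

*Proof:* Let $y$ be the difference of two solutions. At an index with $|y_i|=\|y\|_\infty$, we have $y_i(Ly)_i\ge0$. Monotonicity of $\varphi_i$ then gives $y_i\dot y_i\le0$. Hence $\|y\|_\infty$ is nonincreasing. This proves uniqueness, and comparison with the zero solution proves boundedness. Peano's theorem then gives global existence.

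Replace $\varphi_i(\xi)$ by $\mathrm{sgn}(\xi)\min\{|\varphi_i(\xi)|,k|\xi|\}$. The resulting solution satisfies (3) with bounded measurable gains, so Theorems 1 and 3 apply to it from any starting time. As $k\to\infty$, the modified functions converge locally uniformly to $\varphi_i$. By the Arzelà–Ascoli theorem and uniqueness, the modified solutions converge to the solution of (10). ∎

**Remark 3.** One small reading of $\Phi_{\mathrm e}$ thus bounds the total disagreement at all later times. The factor $2n-1$ requires no knowledge of the weights or of the nonlinearities.

## VI. Examples

Both examples are solved exactly, and they prove the sharpness claims in Remark 2.

**Example 1.** Let $n\ge3$. On a directed cycle, let agent $i$ listen to agent $i+1$ modulo $n$, with all weights of modulus one. Then $W=I$.

First make only $a_{n1}$ negative, so that the cycle is structurally unbalanced. Take $x_i(0)=n-2(i-1)$. Every link has disagreement $2$, so $\Phi_{\mathrm e}(x_0)=4n$, and $\nu(x_0)=n$. Give agent $1$ gain zero and all other agents gain one. Agent $1$ stays at $n$, while all others converge to $-n$. Hence $\Phi_{\mathrm e}(x(t))\to4n^2$, and the ratio tends to $n$.

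Next make all weights positive, put $k=\lfloor n/2\rfloor$, and take $x_i(0)=|i-1-k|$. Then $\Phi_{\mathrm e}(x_0)=2k$ and $\nu(x_0)=k$. Give agents $1$ and $k+1$ gain zero and all other agents gain one. In the limit, exactly two links carry a disagreement, each of size $k$. The ratio tends to $k$.

By continuity, these ratios are also approached with positive constant gains. Absorbing such gains into the weights multiplies $\Phi_{\mathrm e}$ by a constant. The same lower bounds therefore hold for the protocol of [2].

**Example 2.** Let $n=2m$ with $m\ge4$, and put
$$\theta=2\pi/m,\qquad\alpha=1-\cos\theta,\qquad\beta=\sin\theta.$$
Take two rings with states $y_k$ and $y_k'$, $k\in\mathbb Z_m$. With unit weights, $y_k$ listens to $y_{k+1}$ and $y_k'$ listens to $y_{k-1}'$. Join $y_k$ and $y_k'$ in both directions with weight $\beta$.

This digraph is weight balanced, so the averaging protocol is $\dot x=-Lx$ up to a time scale. It has the solutions
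$$y_k=p\cos k\theta+q\sin k\theta,\qquad y_k'=p\cos k\theta-q\sin k\theta,$$
where $\dot p=-\alpha p+\beta q$ and $\dot q=-\beta p-(\alpha+2\beta)q$. The potential is proportional to $-\frac d{dt}\|x\|_2^2$, and hence to $\alpha p^2+(\alpha+2\beta)q^2$.

Starting from $(p,q)=(1,0)$, we obtain
$$p=(1+\beta t)e^{-(\alpha+\beta)t},\qquad q=-\beta te^{-(\alpha+\beta)t}.$$
Since $\alpha\le\beta$, we have $q^2\ge1/(4e^2)$ at $t=1/(\alpha+\beta)$. The overshoot is therefore at least
$$\frac{\beta}{2e^2\alpha}=\frac{\cot(\pi/m)}{2e^2}\ge\frac n{16e^2}.$$

## VII. Conclusions

We have shown that, on strongly connected signed digraphs, the worst overshoot of the improved Laplacian potential is linear in the number of agents. Under constant gains, its worst order in the cycle length is $\ell^2\log^2\ell$. Two questions remain open. We have not closed the factor of two between the bounds in $n$. We also do not know whether the factor $\log^2n$ for time-varying gains can be replaced by a function of $\ell$ alone.

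## Appendix

### A. Proofs of Lemmas 1–3

*Proof of Lemma 1:* The matrix $GM$ has a nonnegative diagonal and is diagonally dominant by rows. By (1), $MG$ is diagonally dominant by columns. Hence the logarithmic $\infty$-norm of $-GM$ and the logarithmic $1$-norm of $-MG$ are nonpositive.

The vector $y=Mx$ satisfies $\dot y=-MGy$. Coppel's inequality [15] bounds the growth of a norm by the exponential of the integrated logarithmic norm, so $\|x(t)\|_\infty$ and $\|y(t)\|_1$ are nonincreasing. Finally, $\|Px\|_{\mathrm e}^2=(Px)^TMPx$, which gives (4). ∎

*Proof of Lemma 2:* Polarizing (2) gives
$$y^T\hat Lz=\tfrac12\sum_{i,j}c_{ij}d_{ij}(y)d_{ij}(z).\tag{11}$$
On an edge, a layer has $d_{ij}(z)=\tau(x_i)-\tau(s_{ij}x_j)$. This is zero or has the sign of $d_{ij}(x)$, which proves 1).

Next, $\|Mz\|_1\le\sum c_{ij}|d_{ij}(z)|$. Since $|d_{ij}(z)|\in\{0,1,2\}$, we have $|d_{ij}(z)|\le d_{ij}(z)^2$. If $z$ has no zero entry, then $|d_{ij}(z)|=\frac12d_{ij}(z)^2$ on every edge. Now 2) follows from (2). ∎

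*Proof of Lemma 3:* By (11), it suffices to prove $c_{ij}|d_{ij}(z)|\le2\|Mz\|_1$ on each edge. Let $K$ be the interval between $z_i$ and $s_{ij}z_j$, and assume that its length $\delta$ is positive.

Let $\tau$ be the odd Lipschitz function whose derivative is the indicator of $K\cup(-K)$. Then $|\tau|\le\delta$ and $|\tau(z_i)-\tau(s_{ij}z_j)|=\delta$. Let $F$ be an even primitive of $\tau$. Because $0\le\tau'\le1$,
$$F(b)-F(a)-\tau(a)(b-a)=\int_a^b(\tau(\xi)-\tau(a))\,d\xi\ge\tfrac12(\tau(b)-\tau(a))^2.$$
Put $a=z_k$ and $b=s_{kl}z_l$, multiply by $c_{kl}$, and sum over all edges. The terms containing $F$ cancel by evenness and (1). We obtain
$$\tfrac12c_{ij}\delta^2\le\sum_k\tau(z_k)(Mz)_k\le\delta\|Mz\|_1 .\qquad∎$$

### B. Proofs of Lemmas 4 and 5

*Proof of Lemma 4:* The cycle decomposition gives $M=\sum_C\alpha_C(I-U_C)$ with $\alpha_C>0$ and $|C|\le\ell$. Here $(U_Cx)_i=s_{ij}x_j$ if $i$ listens to $j$ along $C$, and $(U_Cx)_i=x_i$ if $i\notin C$.

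Each $U_C$ is orthogonal and satisfies $U_C^{2|C|}=I$. Its eigenvalues $e^{\mathrm i\theta}\ne1$ therefore obey $|\sin(\theta/2)|\ge\sin(\pi/(2\ell))\ge1/\ell$. Thus every eigenvalue satisfies
$$|1-e^{\mathrm i\theta}|\le\ell\,\mathrm{Re}(1-e^{\mathrm i\theta}).$$
Diagonalize each $U_C$ unitarily, and apply the Cauchy–Schwarz inequality over all cycles and eigenvalues. ∎

*Proof of Lemma 5:* Let $\Pi$ be the coordinatewise projection onto $[-s,s]^n$. By Brouwer's theorem, the map $v\mapsto\Pi(v+M(x-v))$ has a fixed point $v$ in this cube. Put $y=x-v$. Whenever $(My)_i\ne0$, we have $v_i=s\,\mathrm{sgn}((My)_i)$. By Lemma 4,
$$s\|My\|_1=v^TMx-v^TMv\le\ell\|v\|_{\mathrm e}\|x\|_{\mathrm e}-\|v\|_{\mathrm e}^2\le\tfrac14\ell^2\|x\|_{\mathrm e}^2 .\qquad∎$$

### C. Proof of Lemma 6

*Step 1: A contraction with prescribed response.* Let
$$f(\xi)=\sum_kf_k\xi^k=\frac1{10}\sum_{j=1}^N\frac{\xi^{N-j}-\xi^{N+j}}j .$$
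The classical bound $|\sum_{j\le N}\sin(j\theta)/j|\le1+\pi$ gives $|f|<1$ on the unit circle. By the Fejér–Riesz theorem, there is a real polynomial $g$ of degree at most $2N$ with $|f|^2+|g|^2=1$ on the circle.

Consider pairs of real polynomials of degree at most $2N$, with the Euclidean inner product of their coefficients. Let $Z$ multiply both entries by $\xi$ and discard terms of degree above $2N$. Then $\|Z\|_2\le1$. Put
$$p=(1,0),\qquad q=(f,g),\qquad T=Z(I-qq^T).$$
The identity $|f|^2+|g|^2=1$ says that $\|q\|_2=1$ and $q^TZ^jq=0$ for $j\ge1$. By induction, $T^kp-Z^kp$ lies in the span of the vectors $Z^jq$, $j\ge1$. Hence
$$q^TT^kp=q^TZ^kp=f_k,\qquad k\ge0.\tag{12}$$
The range of $Z$ is orthogonal to $p$, so
$$y^TTy=\big((I-pp^T)y\big)^TZ(I-qq^T)y\le\|y\|_2^2-\tfrac12(p^Ty)^2-\tfrac12(q^Ty)^2.$$
With $r=1-1/N$ and $B_0=I-rT$, it follows that
$$y^TB_0y\ge\frac{\|y\|_2^2}N+\frac{(p^Ty)^2+(q^Ty)^2}4.\tag{13}$$

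*Step 2: A sectorial matrix.* Define
$$B_1=\begin{bmatrix}1&Np^T\\-Np&B_0\end{bmatrix}.$$
Its quadratic form at $\omega=(\zeta,y)$ is $\zeta^2+y^TB_0y$. When this form equals one, (13) gives $|\zeta|\le1$, $|p^Ty|\le2$ and $\|y\|_2\le\sqrt N$. The skew part of $B_0$ has norm at most one. On two such vectors, the skew part of $B_1$ is therefore at most $2N+2N+N$ in modulus. Thus $B_1$ is $5N$-sectorial.

*Step 3: The overshoot.* Consider $\dot\omega=-DB_1\omega$, where $D=\mathrm{diag}\{\delta,I\}$ and $\omega(0)=(1,0)$. The initial value of the quadratic form is one.

For $\delta=0$, we have $\zeta\equiv1$ and $\dot y=Np-B_0y$. Let $Y$ be a Poisson random variable of mean $N$, and put $\pi_k=r^k\Pr(Y>k)$. By (12),
$$q^Ty(N)=N\sum_kf_kr^k\int_0^N\frac{e^{-s}s^k}{k!}\,ds=\frac N{10}\sum_{j=1}^N\frac{\pi_{N-j}-\pi_{N+j}}j .$$
All summands are nonnegative. For $2\sqrt N\le j\le N$, Chebyshev's inequality gives
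$$\pi_{N-j}-\pi_{N+j}\ge r^N\Pr(|Y-N|<j)\ge\tfrac14\cdot\tfrac34 .$$
For large $N$, the sum of $1/j$ over this range is at least $\frac13\ln N$. Hence $q^Ty(N)\ge N\ln N/160$. By (13),
$$\omega(N)^TB_1\omega(N)>(N\ln N/320)^2 .$$

This strict inequality persists for small $\delta>0$. For such a $\delta$, set $B=D^{1/2}B_1D^{1/2}$ and $v(t)=D^{-1/2}\omega(t)$. Then $\dot v=-Bv$ and $v^TBv=\omega^TB_1\omega$. Congruence preserves sectoriality, which completes the proof. ∎

### D. Proof of Lemma 7

*Step 1: Polygons.* Let $B$ have size $m\times m$. To a closed polygon $\gamma_1,\dots,\gamma_j\in\mathbb R^m$, with $2\le j\le\ell$ and $\gamma_{j+1}=\gamma_1$, assign the matrix
$$\sum_k\gamma_k(\gamma_k-\gamma_{k+1})^T.$$
Finite sums of these matrices form a convex cone that is invariant under congruence.

The polygon with vertices $\gamma,0$ gives $\gamma\gamma^T$. The two orientations of a regular $\ell$-gon centered at the origin give positive multiples of $I_2\pm\cot(\pi/\ell)J$, where $J$ is the rotation by a right angle. By the normal form of the skew matrix $H^{-1/2}(B-H)H^{-1/2}$, the matrix $B$ is congruent to a direct sum of blocks $1$ and $I_2+\beta J$ with $|\beta|\le\cot(\pi/\ell)$. Hence $B$ lies in the cone:
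$$B=\sum_r\sum_k\gamma_{r,k}(\gamma_{r,k}-\gamma_{r,k+1})^T.\tag{14}$$

Perturb the vertices so that they are rational and distinct within each polygon. This preserves $H>0$ and the strict inequality in the hypothesis. After rescaling the vertices and time, we may assume $\gamma_{r,k}\in\mathbb Z^m$. Reversing all polygons in (14) gives $B^T$.

*Step 2: A network with unequal gains.* Let $\varrho$ be the standard Gaussian density on $\mathbb R^m$. Fix a smooth function $0\le\chi_0\le1$ that is supported in $[-1,1]^m$ and equals one near the origin. Put $\chi=\chi_0(\cdot/R)$ and $\psi=\chi\varrho$.

For small $h>0$, take the node set $h\mathbb Z^m\cap[-2R,2R]^m$. For each lattice point $a$ with $\psi(a)>0$ and each $r$, add the directed cycle in which $a+h\gamma_{r,k}$ listens to $a+h\gamma_{r,k+1}$, with weight $h^{m-2}\psi(a)$. Let $Q$ be the Laplacian of this weight balanced digraph. Set
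$$\mu_b=h^m\varrho(b),\qquad G=\mathrm{diag}\{1/\mu_b\},\qquad\langle x,y\rangle_\mu=\sum_b\mu_bx_by_b.$$
For $v\in\mathbb R^m$, define the state $x^v$ by $x^v_b=b^Tv$.

Expand $\psi$ to first order around $b$. The constant terms cancel around each polygon, and (14) gives
$$\begin{aligned}(GQx^v)_b&=\frac1{h\varrho(b)}\sum_{r,k}\psi(b-h\gamma_{r,k})(\gamma_{r,k}-\gamma_{r,k+1})^Tv\\&=\big(\chi(b)b-\nabla\chi(b)\big)^TBv+O(h)\|v\|_2 .\end{aligned}$$
For fixed $R$, the error is uniform in $b$. The same formula holds for $Q^T$ and $B^T$, because transposition reverses all cycles. Also,
$$\int\|(\chi(b)-1)b-\nabla\chi(b)\|_2^2\,\varrho(b)\,db\to0\quad\text{as }R\to\infty.$$
Taking $h\to0$ and then $R\to\infty$, we obtain a sequence of networks along which
$$\langle x^v,x^{v'}\rangle_\mu\to v^Tv',\qquad\|GQx^v-x^{Bv}\|_\mu\to0,\qquad\|GQ^Tx^v-x^{B^Tv}\|_\mu\to0,\tag{15}$$
uniformly for bounded $v,v'$.

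Let $x(s)=e^{-sGQ}x^v$ and $v(s)=e^{-sB}v$. The matrix $\hat Q=\frac12(Q+Q^T)$ is positive semidefinite, so $e^{-sGQ}$ is a contraction for $\|\cdot\|_\mu$. Variation of constants and (15) give $\|x(t)-x^{v(t)}\|_\mu\to0$. Using (15) again,
$$x(t)^T\hat Qx^{v(t)}=\langle x(t),G\hat Qx^{v(t)}\rangle_\mu\to\|v(t)\|_H^2 .$$
Similarly, $(x^{v(t)})^T\hat Qx^{v(t)}\to\|v(t)\|_H^2$ and $x(0)^T\hat Qx(0)\to\|v\|_H^2$. The Cauchy–Schwarz inequality for $\hat Q$ now gives
$$\liminf\frac{x(t)^T\hat Qx(t)}{x(0)^T\hat Qx(0)}\ge\frac{\|v(t)\|_H^2}{\|v\|_H^2}>\rho .$$
Fix one network on which this ratio exceeds $\rho$.

*Step 3: Equal gains.* Add a two-node cycle of small weight between every pair of nodes, and perturb the $\mu_b$ to positive rationals. The ratio still exceeds $\rho$, and the digraph is now strongly connected.

Choose positive integers $n_b$ proportional to $\mu_b$, and replace node $b$ by $n_b$ copies. Replace an edge of weight $a_{bb'}$ by edges of weight $a_{bb'}/(n_bn_{b'})$ between all corresponding pairs of copies. Each original cycle becomes an average of cycles of the same length, obtained by choosing one copy of each of its nodes. The new digraph is therefore strongly connected and weight balanced, with cycle length at most $\ell$. Its matrix $W$ is a multiple of the identity.

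On states that are constant on copies, the new Laplacian acts as $(Qx)_b/n_b$, and the new potential is a fixed multiple of $x^T\hat Qx$. The averaging protocol thus reproduces $\dot x=-GQx$ up to a time scale, and its overshoot exceeds $\rho$. ∎

## References

[1] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, no. 9, 2004.

[2] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Autom. Control*, vol. 58, no. 4, 2013.

[3] H. Zhang, F. L. Lewis, and Z. Qu, "Lyapunov, adaptive, and optimal design techniques for cooperative systems on directed communication graphs," *IEEE Trans. Ind. Electron.*, vol. 59, no. 7, 2012.

[4] M. Du, D. Meng, and Z.-G. Wu, "Distributed averaging problems over directed signed networks," arXiv:1908.06250.

[5] H. Mangesius and J.-C. Delvenne, "On Lyapunov functions and gradient flow structures in linear consensus systems," arXiv:1412.6794.

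[6] T. Lelièvre, F. Nier, and G. A. Pavliotis, "Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion," arXiv:1212.0876.

[7] P. Mathieu, "Carne–Varopoulos bounds for centered random walks," *Ann. Probab.*, vol. 34, no. 3, 2006.

[8] C. Landim, "Metastable Markov chains," arXiv:1807.04144.

[9] H. Tanabe, *Equations of Evolution*. Pitman, 1979.

[10] F. Schwenninger, "Functional calculus estimates for Tadmor–Ritt operators," arXiv:1507.00049.

[11] T. Hytönen and S. Lappas, "Quantitative estimates for bounded holomorphic semigroups," arXiv:2208.14198.

[12] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*. Springer, 1976.

[13] A. Zygmund, *Trigonometric Series*, 2nd ed. Cambridge University Press, 1959.

[14] J. Maas and J. van Neerven, "Boundedness of Riesz transforms for elliptic operators on abstract Wiener spaces," *J. Funct. Anal.*, vol. 257, 2009.

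[15] W. A. Coppel, *Stability and Asymptotic Behavior of Differential Equations*. Heath, 1965.
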